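# The Price of Overlap in Boolean Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean tensor clustering simplifies the Boolean CP decomposition by forbidding the components to overlap in one mode. We determine what it costs to lift this restriction when the goal is to come within a factor $1-\varepsilon$ of the maximum similarity. With $k$ clusters, sampling achieves this in time $2^{O(k\log(2k)/\varepsilon^2)}$ times the input size. We prove that, under the Exponential Time Hypothesis, $k$ overlapping components require the exponent $k^2/\varepsilon^2$, up to a factor polylogarithmic in $k/\varepsilon$. The bound holds already for matrices. It holds jointly in $k$ and in all sufficiently small $\varepsilon$, including constant $\varepsilon$, and it is matched by a randomized sampling scheme. For clustering with centroids of Boolean rank $r$, it gives the exponent $r^2/\varepsilon^2$, which is tight in the same sense when there are at most $r^2$ clusters.

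## 1 Introduction

A Boolean CP decomposition describes a binary tensor as a union of $k$ all-ones blocks. The blocks may overlap, so the usefulness of each one depends on all the others. Metzler and Miettinen (2015) proposed to remove this interaction by partitioning one mode: the frontal slices are clustered, and each cluster is represented by a rank-1 matrix. They argued that such methods should be analysed by the similarity they achieve, and they gave an approximation scheme with exponent $O(1/\varepsilon^2)$ for the rank-1 step. They left centroids of higher rank for future work.

This raises a question: can guarantees of this kind be extended to overlapping components at a similar cost? For the dissimilarity they cannot, since even recognizing Boolean rank $k$ takes doubly exponential time under the Exponential Time Hypothesis (Chandran et al. 2016). But that hardness concerns a single wrong entry in a matrix of exponential size, which is exactly the kind of error that similarity ignores. For the similarity, the overlapping and the partitioned problem both have linear-time approximation schemes. It is conceivable that partitioning saves nothing.

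We show that it saves a factor of almost $k$ in the exponent. Section 3 states the results. Section 4 obtains, by standard sampling, the exponents $k\log(2k)/\varepsilon^2$ for clustering and $k^2/\varepsilon^2$ for the CP decomposition. Our main contribution, in Section 5, is that the second exponent is optimal up to polylogarithmic factors, assuming the Exponential Time Hypothesis and small enough $\varepsilon$. To our knowledge, no lower bound on the exponent that is polynomially larger than $k$ was known for constant $\varepsilon$.

The square has a simple source. In a rank-$k$ factorization, every row and every column stores $k$ bits. Overlap allows an entry to be the disjunction of a bit of the row, addressed by the column, and a bit of the column, addressed by the row. This creates about $k^2$ meeting points, and we store about $1/\varepsilon^2$ variables in each. Most of the proof goes into showing that a factorization cannot profit from using its components in any other way.

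## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, and $h$ is the binary entropy function. Asymptotic notation hides absolute constants only. We take $1/\varepsilon$ to be an integer.

A *component* of a matrix is a set of rows together with a set of columns. A binary matrix has *Boolean rank* at most $k$ if its ones are the union of $k$ components. The *similarity* of two binary tensors of the same shape is the number of entries on which they agree. The *relative similarity* is the fraction of such entries.

Let $\mathrm{MI}$ denote mutual information. Suppose that the variables $z_i$ are independent, that $\sigma$ consists of $J$ bits, and that each index $i$ lies in at most $q$ sets of a family $\mathcal F$. Then
$$\sum_{F\in\mathcal F}\mathrm{MI}(z_F;\sigma)\le qJ. \tag{1}$$
Indeed, the chain rule and independence give $\mathrm{MI}(z_F;\sigma)\le\sum_{i\in F}\mathrm{MI}(z_i;\sigma\mid z_{<i})$, and the sum of these terms over all $i$ is at most $J$.

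We use the *Exponential Time Hypothesis* (ETH) in the following form: satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ (Impagliazzo et al. 2001). We also need quasi-linear PCPs and PCPs of proximity.

**Fact 1** (Ben-Sasson and Sudan 2008; Dinur 2007). *The following can be done in polynomial time.*

*(a) A 3-CNF formula with $s$ clauses can be turned into one with $s\operatorname{polylog}s$ clauses and $O(1)$ occurrences per variable. If the first formula is satisfiable, so is the second. Otherwise every assignment violates at least a constant fraction $\delta_0>0$ of the second.*

*(b) A circuit of size $s$ can be turned into $s\operatorname{polylog}s$ constraints of constant arity on its inputs and on auxiliary Boolean variables. Every accepted input extends to an assignment that satisfies all constraints. If an input has relative distance $\theta$ from the accepted inputs, every extension violates an $\Omega(\theta)$ fraction.*

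## 3 Problem Definitions and Results

### 3.1 Overlapping and Partitioned Decompositions

**Problem 1** ($\mathrm{BCP}_{\max}$). Given a binary $n$-by-$m$-by-$l$ tensor and an integer $k$, find binary factor matrices $\mathbf A,\mathbf B,\mathbf C$ with $k$ columns that maximize the similarity between the input and the tensor with entries $\bigvee_{t=1}^k a_{it}b_{jt}c_{ut}$.

The case $l=1$ is maximum-similarity Boolean matrix factorization, $\mathrm{BMF}_{\max}$.

**Problem 2** ($(k,r)$-clustering). Given a binary tensor, partition its frontal slices into at most $k$ clusters and give each cluster a centroid of Boolean rank at most $r$. Maximize the total similarity between the slices and their centroids.

The case $r=1$ is the problem $\mathrm{BCPC}_{\max}$ of Metzler and Miettinen. In both problems the optimal relative similarity is at least $1/2$, because the two constant tensors are feasible.

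### 3.2 The Results

Throughout, let $T=k^2/\varepsilon^2$.

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ with the following property. Given $k\ge1$, $\varepsilon\le\varepsilon_0$, and a 3-CNF formula $\varphi$ with at most $T/\log^cT$ clauses, one can compute a binary matrix $\mathbf X$ and a number $\theta$, deterministically and in time $2^{O(k\log(1/\varepsilon))}$, such that:*

- *if $\varphi$ is satisfiable, some matrix of Boolean rank at most $k$ has relative similarity greater than $\theta+\varepsilon$ to $\mathbf X$;*
- *otherwise, every such matrix has relative similarity at most $\theta$.*

Call a set of pairs $(k,\varepsilon)$ with $\varepsilon\le\varepsilon_0$ a *regime* if, for every large $N$, a pair in it with $N\le T=O(N)$ can be found in time polynomial in $N$. Fixing $\varepsilon$ gives a regime. So does fixing $k$, or setting $\varepsilon=1/k$.

**Corollary 1.** *Assume ETH. In no regime can $\mathrm{BMF}_{\max}$ be approximated within $1-\varepsilon$ in time*
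$$2^{T/\log^{c+1}T}\,(nm)^{O(1)}.$$
*The same holds for $\mathrm{BCP}_{\max}$. It also holds for clustering with any number of clusters, with the centroid rank $r$ in the role of $k$. Under randomized ETH, these statements extend to randomized algorithms.*

*Proof.* Given a formula with $s$ clauses, choose a pair with $T=\Theta(s\log^cs)$ to which Theorem 1 applies. A $(1-\varepsilon)$-approximation loses at most $\varepsilon$ in relative similarity, so it decides the formula. Since $k\log(1/\varepsilon)\le\sqrt T$, the total time is $2^{o(s)}$. Both tensor problems contain $\mathrm{BMF}_{\max}$ as the case of one slice. ∎

In particular, ETH excludes the exponent $k^{1.99}f(\varepsilon)$ for every function $f$. It also excludes the exponent $O(k^2+k/\varepsilon^2)$. The upper bounds are as follows.

**Theorem 2.** *Randomized algorithms achieve expected approximation ratio $1-\varepsilon$*

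- *for $\mathrm{BCP}_{\max}$ in time $2^{O(k^2/\varepsilon^2)}\,nml$, and*
- *for $(k,r)$-clustering in time $2^{O((k\log k+r^2)/\varepsilon^2)}\,nml$.*

## 4 The Approximation Schemes

Both schemes use exhaustive sampling (Arora et al. 1999; Goldreich et al. 1998). Suppose we must choose among $K$ options, and the payoff of each is an average of numbers in $[0,1]$ over a common population. By Hoeffding's inequality, choosing the best option on a sample of size $O(\log(2K)/\varepsilon^2)$ loses at most $\varepsilon/8$ in expectation.

*Proof of Theorem 2.* Fix an optimal solution $(\mathbf A^*,\mathbf B^*,\mathbf C^*)$ of $\mathrm{BCP}_{\max}$, and proceed as follows.

1. Sample $O(k/\varepsilon^2)$ positions $(i,j)$, and guess the $k$ products $a^*_{it}b^*_{jt}$ at each. Choose every row of $\mathbf C$ as the best of its $2^k$ options on the sample.
2. Sample $O(k/\varepsilon^2)$ fresh column–slice pairs, and guess the corresponding rows of $\mathbf B^*$. Choose the rows of $\mathbf A$ in the same way.
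3. Choose $\mathbf B$ optimally, row by row.

We try all $2^{O(k^2/\varepsilon^2)}$ guesses and return the best result. The correct guess loses at most $\varepsilon/4$ in expected relative similarity. The scheme also works for inputs with entries in $[0,1]$, with the similarity extended linearly.

For clustering, sample $O(\log(2k)/\varepsilon^2)$ positions and guess the entries of the $k$ optimal centroids there. Assign each slice to the centroid that is best on the sample. Then run the first scheme, with rank $r$, on the mean slice of each cluster. The expected loss is at most $\varepsilon/8+\varepsilon/4$. Since the optimum is at least $1/2$, both ratios follow. ∎

## 5 The Lower Bound

We first arrange a formula on a grid of side about $k/2$, with about $1/\varepsilon^2$ variables in each cell. We then encode the grid as a weighted matrix, analyse its factorizations, and remove the weights.

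### 5.1 Grid Formulas

A *not-all-equal* (NAE) constraint on three literals holds if they do not all have the same value.

**Definition 1.** A *$(w,D)$-grid formula* consists of:

- sets $U$ and $I$, a family $\mathcal S$ of subsets of $U$, and a family $\mathcal F$ of subsets of $I$, all four of size $w$ (sets may be empty or repeated);
- for each *cell* $(u,i)\in U\times I$, variables $x(u,i,d)\in\{\pm1\}$ with $d\in[D]$;
- for each *check* $(S,F)\in\mathcal S\times\mathcal F$, a list of $n_{SF}\le D$ NAE constraints on the variables of the cells in $S\times F$.

It has *degree $q$* if each set has at most $q$ elements, each element lies in at most $q$ sets, and each variable occurs at most $q$ times.

All rows of the grid must use the same family $\mathcal F$. We therefore need one constraint hypergraph that can test every small formula.

**Lemma 1.** *There is a constant $c_1$ such that the following holds for large $t$ and $R\ge\log^{c_1}t$. In time polynomial in $tR$, one can construct a set $V\supseteq[t]\times[R]$ and a family $\mathcal H$ of subsets of $V$, both of size $O(tR)$, with set sizes and degrees $O(1)$. Given a satisfiable 3-CNF formula $\psi$ with $t$ variables and at most $2t$ clauses, one can also place predicates on the sets of $\mathcal H$ so that:*

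*(a) every satisfying assignment of $\psi$, repeated $R$ times, extends to an assignment of $V$ that satisfies all predicates;*

*(b) an assignment that violates $v$ predicates differs in $O(v)$ positions of $[t]\times[R]$ from such a repetition.*

*Proof.* Describe $\psi$ with $O(t\log t)$ bits. Encode the description with a systematic code of constant rate and relative distance that has linear-size encoding circuits (Spielman 1996). We may assume that the length $\ell$ of the code is a multiple of $t$.

Consider a circuit with $2\ell$ inputs. It accepts if the second half encodes a formula and the first half consists of $\ell/t$ copies of a satisfying assignment of that formula. Using sorting networks to look up the variables, it has size $t\operatorname{polylog}t$. Apply Fact 1(b), identify the copies in the first half, and substitute the codeword of $\psi$ for the second half. The scopes of the resulting constraints do not depend on $\psi$.

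If an assignment violates a fraction $\nu$ of these constraints, its $t$ input bits are within distance $O(\nu t)$ of a satisfying assignment of $\psi$. For $\nu$ below a small constant, this holds because the nearest accepted input must contain the same codeword. For larger $\nu$ it holds because $\psi$ is satisfiable.

Repeat all constraints equally often, so that there are $\Theta(tR)$ of them. This is possible when $c_1$ is large. Following Papadimitriou and Yannakakis (1991), replace each variable by a cloud with one copy per occurrence. Add $R$ further copies to the cloud of each of the $t$ inputs; these form $[t]\times[R]$. Join each cloud by equality constraints along a constant-degree expander.

Part (a) is immediate. If $v$ predicates are violated, then by expansion $O(v)$ copies disagree with the majority of their cloud. The majority assignment therefore violates a fraction $O(v/(tR))$ of the original constraints. Its input bits are within distance $O(v/R)$ of a satisfying assignment, and (b) follows. ∎

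**Lemma 2.** *There are positive constants $q,c_2,D_0,\delta$ with the following property. Let $w\ge1$ and $D\ge D_0$, and let $\varphi$ be a 3-CNF formula with at most $w^2D/\log^{c_2}(w^2D)$ clauses. In time polynomial in $wD$, one can construct a $(w,D)$-grid formula of degree $q$ that is satisfiable if $\varphi$ is. If $\varphi$ is unsatisfiable, every assignment violates at least $\delta w^2D$ constraints.*

*Proof.* At first we allow arbitrary predicates of constant arity. Let $K$ be a large constant, let $D'=\lfloor D/K\rfloor$, and apply Fact 1(a) to $\varphi$.

If $w$ is below a suitable constant, take disjoint copies of the resulting formula, with between $D'/2$ and $D'$ clauses in total. Put them in a single cell and a single check. Only the last step of this proof is then needed.

Otherwise, let $t=\lfloor w/\log^{c_1+1}w\rfloor$ and $R=\lfloor w/(Kt)\rfloor$. Take disjoint copies of the formula with $N$ clauses in total, where $\tau t^2D'/2\le N\le\tau t^2D'$ for a small constant $\tau$. This is possible when $c_2$ and $D_0$ are large.

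*Addresses.* Give each clause an address $(a,d)\in[t]\times[D']$, and each variable an address $(b,d')\in[t]\times[D']$. An occurrence, meaning a pair of a clause and one of its variables, gets the *row slot* $(a,d;b)$ and the *column slot* $(b,d';a)$. Two occurrences *clash* if they have the same row slot or the same column slot.

For random addresses, two occurrences that share neither the clause nor the variable clash with probability at most $2/(t^2D')$. Each of the other $O(N)$ pairs clashes with probability at most $1/t$. The expected number of clashes is thus $O(\tau N+N/t)\le\delta_0N/4$. The method of conditional expectations finds addresses that do at least this well. Delete all clauses involved in a clash. If $\varphi$ is unsatisfiable, every assignment still violates at least $\delta_0N/2$ clauses.

*Local formulas.* Let $\psi_{a,d}$ consist of the clauses at address $(a,d)$, with each variable renamed to its number $b$. These clauses have disjoint sets of variables, so $\psi_{a,d}$ is satisfiable. Let $\psi'_{b,d'}$ say, for each variable at address $(b,d')$, that the positions $a$ of its occurrences carry equal values. This formula is also satisfiable. Both have at most $2t$ clauses.

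*The grid.* Take $V$ and $\mathcal H$ from Lemma 1. Let $U=I=V$, and let $\mathcal S$ and $\mathcal F$ both consist of $\mathcal H$ and all singletons. Pad all four to size $w$. There are three kinds of constraints.

- For $u=(a,e)\in[t]\times[R]$ and $d\in[D']$, take variables $y(u,i,d)$ with $i\in V$. Impose the predicates for $\psi_{a,d}$ on them, using the checks $(\{u\},H)$.
- For $i=(b,e')\in[t]\times[R]$ and $d'\in[D']$, take variables $y'(u,i,d')$ with $u\in V$. Impose the predicates for $\psi'_{b,d'}$ on them, using the checks $(H,\{i\})$.
- For each remaining occurrence and all $e,e'\in[R]$, require $y(u,i,d)=y'(u,i,d')$, where $u=(a,e)$ and $i=(b,e')$. Use the check $(\{u\},\{i\})$.

Each cell has at most $2D'$ variables, each check has $O(D')$ predicates, and each variable occurs $O(1)$ times. If $\varphi$ is satisfiable, Lemma 1(a) lets us satisfy everything.

Conversely, suppose that $v$ predicates are violated. By Lemma 1(b), changing $O(v)$ variables makes every copy of a local formula hold a repeated satisfying assignment. After this change, $O(v)$ equalities of the third kind fail. For some pair $(e,e')$, only $O(v/R^2)$ of them fail. The column copies with index $e'$ define an assignment to the original variables, and it satisfies every clause whose equalities for $(e,e')$ all hold. So if $\varphi$ is unsatisfiable, $v=\Omega(R^2N)=\Omega(w^2D)$.

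*Passing to NAE constraints.* Replace each variable by the product of two new variables in the same cell. Every predicate is then invariant under negating all its variables. Write each predicate as a 3-CNF formula with $O(1)$ private auxiliary variables. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
$$\mathrm{NAE}(\ell_1,\ell_2,\xi)\wedge\mathrm{NAE}(\neg\xi,\ell_3,\zeta),$$
where $\xi$ is private to the clause and $\zeta$ is private to the predicate. When $\zeta$ is false, these constraints can be satisfied exactly if the predicate holds. By invariance, the same is true when $\zeta$ is true.

Put the auxiliary variables in a cell of their check. Cells and checks still have size $O(D')$, which is at most $D$ when $K$ is large. ∎

### 5.2 From Constraints to Norms

For each check, define a matrix $M_{SF}$ with $3D$ rows and one column per variable. A constraint $\mathrm{NAE}(\ell_1,\ell_2,\ell_3)$ contributes the three linear forms $\ell_1-\ell_2$, $\ell_2-\ell_3$, and $\ell_3-\ell_1$. The remaining rows are zero. Absolute row sums are at most $2$ and absolute column sums are at most $2q$, so the spectral norm is $O(1)$.

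A satisfying assignment $x$ has $\|M_{SF}x\|=\sqrt{8n_{SF}}$. Now let $x$ have entries in $[-1,1]$, and suppose that its sign vector violates $v_{SF}$ constraints of the check (the sign of $0$ is $+1$). The three squared differences sum to at most $8$ on $[-1,1]^3$, and to at most $2$ on $[0,1]^3$ and on $[-1,0]^3$. Hence every $x'$ obtained from $x$ by zeroing entries satisfies
$$\|M_{SF}x'\|\le\sqrt{8n_{SF}-6v_{SF}}\le\sqrt{8n_{SF}}-v_{SF}/\sqrt D. \tag{2}$$

The columns of our matrix will measure these norms through a version of the classical embedding of $\ell_2$ into $\ell_1$.

**Lemma 3.** *For each $\delta'>0$ there are an integer $L$ and a rational $\kappa\in(0,1]$ with the following property. For every $D$, one can construct in polynomial time a multiset $\mathcal G\subset[-1,1]^{3D}$ whose entries are multiples of $1/L$. For uniform $g\in\mathcal G$ and all $y$,*
$$\mathbb E g=0,\qquad \mathbb E\langle g,y\rangle^2\le\|y\|^2,\qquad (1-\delta')\kappa\|y\|\le\mathbb E|\langle g,y\rangle|\le\kappa\|y\|.$$

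*Proof.* Let each coordinate of $g$ be the mean of $L$ unbiased signs, where all $3DL$ signs are $L$-wise independent. For constant $L\ge2$, the standard sample space has polynomial size, and the first two properties hold.

For a unit vector $y$, the variable $\sqrt L\langle g,y\rangle$ is a combination of these signs with variance $1$ and coefficients at most $L^{-1/2}$ in absolute value. As $L\to\infty$, each fixed moment tends to the corresponding Gaussian moment, uniformly in $D$ and $y$. By the method of moments and uniform integrability, the first absolute moment tends uniformly to $\sqrt{2/\pi}$. Take $L$ large and $\kappa$ slightly above $\sqrt{2/(\pi L)}$. ∎

We fix $\delta'=\delta/12$.

### 5.3 The Weighted Matrix

A *weighted matrix* $W$ has entries in $[-1,1]$ and probability distributions on its rows and on its columns. The *value* of a binary matrix $Y$ is $\operatorname{val}(Y)=\mathbb E[W(1-Y)]$, where the row and the column are drawn independently.

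Let $k\ge2$ and $w=\lfloor k/2\rfloor$, and take a grid formula from Lemma 2. If $k$ is odd, add an unused element to $I$, so that $|I|+|\mathcal S|=k$. Greedily colour $I$ with $Q=q^2$ colours so that the elements of each $F$ have distinct colours. Likewise, colour $\mathcal S$ so that the sets containing any one $u$ have distinct colours.

There are three groups of rows and three groups of columns. Each group has probability $1/3$, spread uniformly.

- *Dense rows* are the vectors $z\in\{0,1\}^I$. *Dense columns* are the vectors $z'\in\{0,1\}^{\mathcal S}$.
- There is one *unit row* for each $S\in\mathcal S$, and one *unit column* for each $i\in I$.
- A *data row* has a *class* $(u,\alpha)\in U\times[Q]$ and a pair $(s_i,d_i)\in\{\pm1\}\times[D]$ for every $i\in I$. A *data column* has a class $(F,\beta)\in\mathcal F\times[Q]$ and a vector $g_S\in\mathcal G$ for every $S\in\mathcal S$. All combinations occur.

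The table prescribes entries of $Y$. A prescribed $0$ has weight $+1$, a prescribed $1$ has weight $-1$, and $*$ has weight $0$.

| | dense $z'$ | unit $i$ | data, class $(F,\beta)$ |
|---|---|---|---|
| **dense $z$** | $0$ | $z_i$ | $\bigvee_{i\in F}z_i$ |
| **unit $S$** | $z'_S$ | $*$ | $*$ if $S$ has colour $\beta$, else $0$ |
| **data, class $(u,\alpha)$** | $\bigvee_{S\ni u}z'_S$ | $*$ if $i$ has colour $\alpha$, else $0$ | weight $\gamma P$ |

Here $\gamma>0$ is a small rational constant, chosen later, and $P$ is defined as follows. The classes $(u,\alpha)$ and $(F,\beta)$ *meet* if $F$ has an element $i$ of colour $\alpha$ and $u$ lies in a set $S$ of colour $\beta$. Then $i$ and $S$ are unique, and we set
$$P=\frac{s_i}{2q}\,\bigl(M_{SF}^{\top}g_S\bigr)_{(u,i,d_i)}\in[-1,1].$$
For classes that do not meet, $P=0$. Meetings correspond bijectively to the quadruples $(u,S,i,F)$ with $u\in S$ and $i\in F$.

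Let $\Pi(Y)$ be the mean of $P(1-Y)$ over the data–data block. For each of the other eight blocks, take the fraction of its entries at which $Y$ contradicts the table, and let $\eta$ be the sum of these fractions. Then
$$9\operatorname{val}(Y)=C_0-\eta+\gamma\,\Pi(Y), \tag{3}$$
where $C_0$ does not depend on $Y$.

A meeting defines a bilinear form $\Lambda(a,b)=\mathbb E[P\,a(s_i,d_i)\,b(g_S)]$. Let $\xi$ be the vector supported on the cell $(u,i)$ with entries $a(1,d)-a(-1,d)$. Since $\mathbb Eg=0$,
$$\Lambda(a,b)=\frac{\mathbb E\bigl[b(g)\langle g,M_{SF}\xi\rangle\bigr]}{4qD}=\frac{\mathbb E\bigl[(2b(g)-1)\langle g,M_{SF}\xi\rangle\bigr]}{8qD}. \tag{4}$$
We have $\|\xi\|^2\le4D\,\mathbb Ea^2$. The Cauchy–Schwarz inequality and Lemma 3 therefore give
$$|\Lambda(a,b)|\le O(D^{-1/2})\sqrt{\mathbb Ea^2\;\mathbb Eb^2}. \tag{5}$$

Finally, define
$$\mu=\frac{\kappa}{8qQ^2w^2D},\qquad \Pi^*=\mu\sum_{S,F}\sqrt{8n_{SF}},\qquad \Delta=\mu\,\delta w^2\sqrt D=\Theta(D^{-1/2}).$$

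**Lemma 4.** *If the grid formula is satisfiable, some $Y$ of Boolean rank at most $k$ has $\eta=0$ and $\Pi(Y)\ge\Pi^*-\Delta/4$.*

*Proof.* Let $x$ be a satisfying assignment. We use one component for each $i\in I$ and one for each $S\in\mathcal S$.

- Component $i$ contains the unit column $i$ and the data columns with $i\in F$. Its rows are the dense rows with $z_i=1$, and the data rows that have the colour of $i$ and satisfy $s_i\,x(u,i,d_i)=-1$.
- Component $S$ contains the unit row $S$ and the data rows with $u\in S$. Its columns are the dense columns with $z'_S=1$, and the data columns that have the colour of $S$ and satisfy $\langle g_S,M_{SF}x\rangle<0$.

All prescribed entries are correct. At a meeting, only the components $i$ and $S$ can cover an entry. Hence $1-Y=ab$, where $a=(1+s_i\,x(u,i,d_i))/2$ and $2b-1$ is the sign of $\langle g_S,M_{SF}x\rangle$.

By (4), the meetings that belong to a check $(S,F)$ contribute $\mathbb E|\langle g,M_{SF}x\rangle|/(8qD)$ in total. There are $(wQ)^2$ pairs of classes, so Lemma 3 gives $\Pi(Y)\ge(1-\delta')\Pi^*$. It remains to note that $\delta'\Pi^*\le(\sqrt8/12)\Delta\le\Delta/4$. ∎

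### 5.4 Identifying the Components

Now let $Y$ be any union of $k$ components. We show that most of them are used as in Lemma 4. The number of exceptions must be *linear* in $\eta$, because (3) charges only $\eta$ for them.

**Lemma 5.** *There is a constant $\lambda>0$ such that the following holds if $\eta\le\lambda$. Some indices in $I\cup\mathcal S$ can be matched to distinct components, leaving $J=O(\eta k)$ spare components, so that*
$$1-Y=(1-A_i)(1-B_S)(1-Z) \tag{6}$$
*at the entries of every meeting $(u,S,i,F)$, apart from an $O(\eta)$ fraction of the data–data block. Here $A_i$ indicates the rows of the component matched to $i$, and $B_S$ indicates the columns of the component matched to $S$. Both are zero for unmatched indices. The matrix $Z$ is the union of the spare components.*

*Proof.* Let $\tau=2^{-q}/(40q)$. Choose $\lambda<\tau$ so small that
$$c_0:=1-h(5\lambda)-h(\tfrac12-\tau)-h(\sqrt\lambda)>0.$$

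*Step 1: the matching.* Suppose that component $j$ contains a fraction $p_j$ of the dense rows and a fraction $p'_j$ of the dense columns. The dense–dense block shows that $p_jp'_j\le\eta$. Call the component *tall* if $p_j\ge\frac12-\tau$, *wide* if $p'_j\ge\frac12-\tau$, and *thin* otherwise. No component is both tall and wide.

A dense row in a wide component is wrong on at least a quarter of the dense columns. So at most a fraction $4\eta$ of the dense rows lie in any wide component. The symmetric statement holds for dense columns and tall components.

Call $i\in I$ *faulty* if the unit column $i$ is wrong on more than a fraction $\lambda$ of the dense rows. If $i$ is not faulty and its unit column lies in a tall component, match $i$ to one such component. On the dense rows we then have
$$\Pr[A_i\ne z_i]\le\tau+2\lambda\le3\tau. \tag{7}$$
Distinct coordinates of $z$ disagree with probability $1/2$, so no component is matched twice. Treat $\mathcal S$ symmetrically, using wide components. The total number $n_0$ of faulty indices is $O(\eta k)$.

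*Step 2: few components are spare.* Let $n_1$ indices be neither faulty nor matched, so that $J=n_0+n_1$. If $i\in I$ is one of them, its unit column lies only in thin and wide components. The memberships of $z$ in the thin components therefore predict $z_i$ with error at most $\lambda+4\eta\le5\lambda$.

These memberships have entropy at most $\sum_{j\text{ thin}}h(p_j)$, and the bits $z_i$ are independent. Applying Fano's inequality, and adding the symmetric bound for $\mathcal S$, gives
$$n_1\bigl(1-h(5\lambda)\bigr)\le\sum_{j\text{ thin}}\bigl(h(p_j)+h(p'_j)\bigr)\le(n_0+n_1)\bigl(h(\tfrac12-\tau)+h(\sqrt\lambda)\bigr).$$
The last step uses that thin components are spare and that $\min(p_j,p'_j)\le\sqrt\lambda$. Hence $c_0n_1\le n_0$, and $J=O(\eta k)$.

*Step 3: data columns lie in the intended components.* Call a data column *accurate* if it is wrong on at most a fraction $\lambda$ of the dense rows. All but a fraction $\eta/\lambda$ of the data columns are accurate. An accurate column with set $F$ does not lie in the component of a matched $i\notin F$. Otherwise, by (7), its error would be at least $2^{-q-1}-3\tau>\lambda$.

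At most $qJ$ sets $F$ contain an unmatched index. Call any other set $F$ *defective* if some accurate column with set $F$ lies outside the component of some $i\in F$. Fix such a column and such an $i$. Discard the dense rows on which this column is wrong, those in wide components, and those with $A_{i'}\ne z_{i'}$ for some $i'\in F$. The discarded fraction is at most $5\lambda+3q\tau\le2^{-q}/5$.

Consider the union of the spare components that contain this column. On the remaining rows, it equals $0$ when $z_F=0$, and it equals $1$ when $z_F$ is the unit vector at $i$. Each of these two events has probability at least $2^{-q}$. Conditioned on them, the union is therefore $1$ with probability at most $1/5$ and at least $4/5$, respectively. By Pinsker's inequality, the memberships of $z$ in the spare components carry $\Omega(1)$ bits of information about $z_F$. By (1), only $O(J)$ sets are defective.

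Since $k\le3w$, all but an $O(\eta)$ fraction of the data columns have the following property. Every $i\in F$ is matched, and among the components matched to $I$, the column lies in exactly those with $i\in F$. The same argument applies to data rows, with $\{S:u\in S\}$ in place of $F$.

*Step 4: the colours are respected.* Suppose that a data row of colour $\alpha$ lies in the component matched to an index $i'$ of another colour. Then the row is wrong at the unit column $i'$. Each $i'$ lies in at most $q$ of the $w$ sets $F$. So for a random data row and a random $F$, this happens for some $i'\in F$ with probability $O(\eta)$. The same holds for data columns.

Outside the exceptions of Steps 3 and 4, the only matched components that can cover an entry of a meeting are those of $i$ and $S$. The first contains the column of the entry, and the second contains its row. This proves (6). ∎

### 5.5 The Spare Components

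Even one spare component can cover a constant fraction of the matrix, so $Z$ cannot be counted among the exceptions. However, the spare components know little about the labels $(s_i,d_i)$ and $g_S$ at a typical meeting.

**Lemma 6.** *Suppose that every assignment violates at least $\delta w^2D$ constraints. Then every $Y$ of Boolean rank at most $k$ satisfies*
$$\Pi(Y)\le\Pi^*-\Delta+K_1\bigl(\eta+\sqrt{\eta/D}\bigr),$$
*where the constant $K_1$ does not depend on $\gamma$.*

*Proof.* If $\eta>\lambda$, this follows from $\Pi(Y)\le1$ by taking $K_1$ large. Otherwise, we may use (6) at all meetings, at a cost of $O(\eta)$.

Let $\sigma$ and $\sigma'$ be the $J$-bit vectors of memberships of a data row and a data column in the spare components. They determine $Z$. Fix a meeting and condition on $\sigma$ and $\sigma'$. Let $f$ and $f'$ be the conditional densities of $(s_i,d_i)$ and $g_S$ relative to their uniform distributions. Within the two classes, define
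$$a(s,d)=\mathbb E[1-A_i\mid\sigma,\ s_i=s,\ d_i=d],\qquad b(g)=\mathbb E[1-B_S\mid\sigma',\ g_S=g],$$
with value $0$ where the condition is impossible. The row and the column are independent, so the meeting contributes
$$\mathbb E_{\sigma,\sigma'}\bigl[(1-Z)\,\Lambda(fa,f'b)\bigr].$$

*Removing the densities.* Let $E=\mathbb E[f\ln f]$ and $\bar f=\min(f,2)$, and define $E'$ and $\bar f'$ likewise. For $t\ge0$,
$$t\ln t-t+1\ \ge\ \tfrac14\Bigl(\max(t-2,0)+\bigl(\min(t,2)-1\bigr)^2\Bigr).$$
Indeed, the left side and its derivative vanish at $1$, its second derivative is at least $1/2$ on $(0,2]$, and its slope is at least $\ln2$ beyond $2$. Therefore $\mathbb E(f-\bar f)\le4E$ and $\mathbb E(\bar f-1)^2\le4E$.

First replace $f,f'$ by $\bar f,\bar f'$, using $|P|\le1$. Then replace these by $1$, using (5). This gives
$$|\Lambda(fa,f'b)-\Lambda(a,b)|\le4(E+E')+O(D^{-1/2})\bigl(\sqrt E+\sqrt{E'}\bigr). \tag{8}$$

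The mean of $E$ over $\sigma$ is $\mathrm{MI}((s_i,d_i);\sigma)$, measured in nats. Within a row class, these quantities sum over $i$ to at most $J$, by (1). Each $i$ is used by at most a fraction $q/w$ of the column classes. So the average of $E$ over all pairs of classes is $O(J/w)=O(\eta)$, where pairs that do not meet count as zero. The same holds for $E'$. By (8) and concavity of the square root,
$$\Pi(Y)\le\frac1{(wQ)^2}\sum_{\text{meetings}}\mathbb E_{\sigma,\sigma'}\bigl[(1-Z)\Lambda(a,b)\bigr]+O\bigl(\eta+\sqrt{\eta/D}\bigr). \tag{9}$$

*Extracting an assignment.* Draw one $\sigma$ for each row class and one $\sigma'$ for each column class, all independently. Fix an outcome for which the sum in (9) is at least its expectation.

A cell $(u,i)$ is used by only one row class, namely $u$ with the colour of $i$. So it has a single function $a$. The vectors $\xi$ of (4) therefore combine into one vector $x$ with entries in $[-1,1]$, where unused cells are set to zero. In the same way, each check $(S,F)$ has a single function $b$.

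Let $x^{SF}$ be obtained from $x$ by zeroing the cells whose meeting with $(S,F)$ has $Z=1$. By (4) and Lemma 3, the meetings of this check contribute
$$\frac{\mathbb E\bigl[(2b(g)-1)\langle g,M_{SF}x^{SF}\rangle\bigr]}{8qD}\le\frac{\kappa\,\|M_{SF}x^{SF}\|}{8qD}.$$
The sign vector of $x$ violates at least $\delta w^2D$ constraints. By (2), the first term of (9) is at most
$$\mu\sum_{S,F}\bigl(\sqrt{8n_{SF}}-v_{SF}/\sqrt D\bigr)\le\Pi^*-\Delta.\qquad∎$$

### 5.6 Removing the Weights

*Proof of Theorem 1.* First let $k\ge2$. If $\gamma K_1\le1/2$, then for all $\eta\ge0$,
$$-\eta+\gamma K_1\bigl(\eta+\sqrt{\eta/D}\bigr)\le\frac{\gamma^2K_1^2}{2D}.$$
Since $\Delta=\Theta(D^{-1/2})$, a small constant $\gamma\le1$ makes the right side at most $\gamma\Delta/4$. By (3) and Lemmas 4 and 6, nine times the optimal value is

- at least $C_0+\gamma(\Pi^*-\Delta/4)$ if $\varphi$ is satisfiable, and
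- at most $C_0+\gamma(\Pi^*-3\Delta/4)$ otherwise.

For $k=1$, use the grid formula with $w=1$. Take rows $(s,d)$, columns $g\in\mathcal G$, and $W=-P$. Since $\mathbb EP=0$, the rank-1 matrix with factors $a$ and $b$ has value $\Lambda(a,b)$. Put $Q=1$ in the definition of $\mu$. By (2), (4), and Lemma 3, the optimum is at least $\Pi^*-\Delta/4$ if $\varphi$ is satisfiable, and at most $\Pi^*-\Delta$ otherwise.

In both cases the gap in value is at least $c_3/\sqrt D$ for a constant $c_3>0$. Choose $D=\lfloor(c_3/(4\varepsilon))^2\rfloor$, so that the gap is at least $4\varepsilon$ and $w^2D=\Theta(T)$. With $c=c_2+1$ and $\varepsilon_0$ small, Lemma 2 applies to $\varphi$.

It remains to make the matrix binary. Splitting a row into equally likely copies does not change the optimum, because all copies can follow the best one. The same holds for columns. We can thus make both distributions uniform, with $2^{O(k\log(1/\varepsilon))}$ rows and columns.

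For a constant integer $p$, each number $(1-W)/2$ has the form $e/p$ with $e\in\{0,\dots,p\}$. Replace the corresponding entry by a block indexed by $x,y\in\mathbb Z_p^{\nu}$, with a one exactly where $\langle x,y\rangle\bmod p<e$. This defines $\mathbf X$.

Let $\omega=\exp(2\pi\sqrt{-1}/p)$. By Fourier expansion, a block minus the constant $e/p$ is a combination of the matrices $(\omega^{j\langle x,y\rangle})$ with $0<j<p$, with coefficients of modulus at most $1$. Each of these matrices has spectral norm at most $p^\nu2^{-\nu/2}$. So on any rectangle inside a block, the number of ones differs from $e/p$ times the area by at most a fraction $p\,2^{-\nu/2}$ of the block.

If $Y$ has Boolean rank at most $k$, its zeros split into at most $2^k$ disjoint rectangles. Its relative similarity to $\mathbf X$ is therefore
$$\mathbb E\mathbf X+\mathbb E\bigl[(1-2\mathbf X)(1-Y)\bigr]=\mathbb E\mathbf X+\operatorname{val}(Y)\pm2^{k+1}p\,2^{-\nu/2},$$
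where the value refers to $W$ with its rows and columns copied. Some $\nu=O(k+\log(1/\varepsilon))$ makes the error at most $\varepsilon$. This leaves a gap of at least $2\varepsilon$ between two explicit numbers, from which we compute a rational $\theta$. The whole construction takes time $2^{O(k\log(1/\varepsilon))}$. ∎

## 6 Related Work

Maximum-similarity clustering of binary vectors was introduced by Kleinberg et al. (2004) as hypercube segmentation, and Alon and Sudakov (1999) gave an approximation scheme for it. Feige (2014) proved NP-hardness for two clusters. His proof fills neutral entries with Hadamard blocks and compares $\ell_1$ with $\ell_2$ norms; Sections 5.2 and 5.6 use related devices. Rank-1 binary factorization is NP-hard as well (Gillis and Vavasis 2018; Dan et al. 2018).

Most theoretical work on Boolean matrix factorization concerns the dissimilarity; see the survey of Miettinen and Neumann (2020). Ban et al. (2019) and Fomin et al. (2020) gave approximation schemes that are doubly exponential in $k$, as the bound of Chandran et al. (2016) requires. That bound applies to the similarity only when $\varepsilon$ is exponentially small in $k$. Chen et al. (2021) gave additive approximation algorithms for a sparse symmetric variant.

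The closest precedent for a quadratic exponent is the birthday repetition of Aaronson et al. (2014). It shows that dense constraint problems with $k$-bit labels need an exponent of almost $k^2$ under ETH. Their verifier applies arbitrary predicates to the two labels, whereas a matrix entry only sees whether two sets intersect. The two-way addressing that we use instead was suggested by the sketching lower bounds of Liberty et al. (2016). Constraint hypergraphs that do not depend on the formula, as in Lemma 1, go back to Polishchuk and Spielman (1994) and were studied by Feige and Jozeph (2012).

Lower bounds that hold jointly in $k$ and $\varepsilon$ have recently been pursued for Euclidean $k$-means. Cohen-Addad et al. (2026) gave a reduction from a new hypothesis. Karthik and Minzer (2026) showed that this hypothesis fails in the range needed. They then derived the exponent $(k/\varepsilon)^{1-o(1)}$ from Almost ETH, for $k$ somewhat larger than $1/\varepsilon$.

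## 7 Conclusions and Future Work

Under ETH, overlap has a real cost even when quality is measured by similarity. For fixed small $\varepsilon$, dropping the clustering constraint from $\mathrm{BCPC}_{\max}$ raises the exponent from $O(k\log k)$ to almost $k^2$. Centroids of rank $r$ incur the same quadratic cost in $r$. By Theorem 2, however, this cost is added to the cost of the partition rather than multiplied by the number of clusters.

Two questions remain. The polylogarithmic loss in Corollary 1 comes from the two parts of Fact 1, and we do not know whether it can be removed for constant $\varepsilon$. Our hard matrices are also noisy by design. It would be interesting to know whether relative similarity $1-\varepsilon$ can be reached faster when the input has Boolean rank exactly $k$.
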